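\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks
\begin{document}

\title{The Cauchy distribution is the least dispersed ratio of independent symmetric infinitely divisible random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Let $X$ and $Y$ be independent symmetric infinitely divisible random variables with $\log|X|$ and $\log|Y|$ integrable. We prove that $\log|X/Y|$, once centred, dominates $\log|C|$ in the convex order, where $C$ is standard Cauchy, with equality only if $X$ and $Y$ are normal. The proof rests on a sharp entropy power inequality for infinitely divisible distributions on the line. It holds for the R\'enyi entropy of order $\infty$ in the symmetric case, and of order $2$ without symmetry. The same inequality gives the optimal comparison of the absolute moments of orders $-1<p<q\leq2$ of a symmetric infinitely divisible distribution. It also shows that, for an infinitely divisible population, Student's statistic is $t$-distributed at a given sample size only under normality. As a consequence, for a strictly stationary, strongly mixing sequence whose partial sums diverge in probability, the batch means statistic with a fixed number of batches has its usual limit if and only if the central limit theorem holds.
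\end{abstract}

\noindent{\bf AMS 2010 Subject Classification:} Primary 60E07; 60E15; Secondary 60F05; 62E10

\section{Introduction}

A random variable $X$ is symmetric and infinitely divisible (ID) if $\E[\ee^{\mathrm{i}uX}]=\ee^{-\psi(u)}$, where the exponent has the form
\begin{equation}\label{lk}
\psi(u)=\frac{\tau^2u^2}{2}+\int_{\R\setminus\{0\}}(1-\cos(ux))\,\nu(\mathrm{d}x),\quad u\in\R,
\end{equation}
with $\tau\geq0$ and $\int\min\{1,x^2\}\,\nu(\mathrm{d}x)<\infty$; see \cite{sato}. These are the laws of log-returns in symmetric exponential L\'evy models. The symmetric variance-gamma (VG) distribution with shape $m>-1/2$ corresponds to $\psi(u)=(m+1/2)\log(1+u^2/\alpha^2)$. Throughout, $G$ is standard normal and $C$ is standard Cauchy.

Let $X$ and $Y$ be independent, and let $Z=X/Y$. With ratios of log-returns in mind, Gaunt and Li \cite{gl} found the distribution of $Z$ for VG random variables, extending \cite{nk06}. For symmetric VG laws with $\alpha=1$ and shapes $m_1,m_2$, their formula for the fractional moments is, for $k$ near zero,
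\[
\E[|Z|^k]=\sec\Big(\frac{k\pi}{2}\Big)\,
\frac{\Gamma(m_1+(1+k)/2)\,\Gamma(m_2+(1-k)/2)}{\Gamma(m_1+1/2)\,\Gamma(m_2+1/2)}.
\]
The first factor is $\E[|C|^k]$. It appears because these laws are scale mixtures of normals, so that $Z$ is the product of $C$ and an independent random variable. By Jensen's inequality, the VG ratio is therefore more dispersed on the logarithmic scale than the normal ratio. It is natural to ask whether this holds in every symmetric L\'evy model. The mixture argument is not available, since in general $Z$ has no Cauchy factor (Remark \ref{remmain}).

In this paper, we show that the answer is yes. Suppose that $X$ and $Y$ are symmetric ID, that $\log|X|$ and $\log|Y|$ are integrable, and that the scale is chosen so that $\E[\log|Z|]=0$. Theorem \ref{main} states that
\[
\E[\Phi(\log|Z|)]\geq\E[\Phi(\log|C|)]\quad\text{for every convex }\Phi,
\]
and that only normal pairs are extremal.

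The main tool is the inequality
\begin{equation}\label{introepi}
\|f_{X+Y}\|_\infty^{-2}\geq\|f_X\|_\infty^{-2}+\|f_Y\|_\infty^{-2}
\end{equation}
for independent symmetric ID random variables with bounded densities (Theorem \ref{epi}). This is the entropy power inequality for the R\'enyi entropy of order $\infty$. It implies the corresponding inequality of order $2$ for all ID laws on the line with square integrable densities. For arbitrary densities, the right-hand side of (\ref{introepi}) must be multiplied by $1/2$, as shown by Bobkov and Chistyakov \cite{bc}, and the inequality of order $2$ also fails \cite{bm}.

From (\ref{introepi}) we deduce that the normal distribution minimises the ratio of the $L^q$ and $L^p$ norms among symmetric ID laws, for all $-1<p<q\leq2$ (Theorem \ref{mom}). The closest earlier result that we know of is the case $q=2$, $p>0$, due to Klebanov, Kakosyan and Volchenkova \cite{kkv}. Their proof bounds $\psi$ pointwise by the normal exponent with the same variance. Such a bound is not available when a fractional moment is matched in place of the variance, and it is the orders in $(-1,1)$ that matter for ratios.

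Our last results concern Student's ratio. For samples of size two, it is $t$-distributed exactly when the quotient of the observations is standard Cauchy, and many non-normal populations have this property \cite{mauldon,steck}. Normality was obtained by Laha \cite{laha} for size two, and by Bondesson \cite{bondesson} using all sample sizes, under assumptions that include the existence of all moments. Theorem \ref{student} shows that any single sample size $n\geq2$ suffices for ID populations, with no moment assumption.

This yields a necessary and sufficient condition for the validity of the method of batch means, which is usually justified by assuming a central limit theorem \cite{gi}. For a strictly stationary, strongly mixing sequence whose partial sums diverge in probability, that assumption is also necessary (Theorem \ref{batch}). The corresponding converse for the ordinary $t$-statistic of an i.i.d.\ sample of growing size is due to Gin\'e, G\"otze and Mason \cite{ggm}.

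\section{The ratio of infinitely divisible random variables}

\subsection{Comparison with the Cauchy distribution}

We begin with the main result. Its proof is given at the end of Section \ref{secmom}.

\begin{theorem}\label{main}
Let $X$ and $Y$ be independent symmetric ID random variables such that $\log|X|$ and $\log|Y|$ are integrable. Let $Z=X/Y$, with $X$ scaled so that $\E[\log|Z|]=0$. Then, for $z>0$,
\begin{equation}\label{tail}
\int_z^\infty\Prob(|Z|>x)\frac{\mathrm{d}x}{x}\geq\int_z^\infty\Prob(|C|>x)\frac{\mathrm{d}x}{x},
\end{equation}
and, for every convex function $\Phi:\R\to\R$,
\begin{equation}\label{cx}
\E[\Phi(\log|Z|)]\geq\E[\Phi(\log|C|)].
\end{equation}
Unless $X$ and $Y$ are both normal, (\ref{tail}) is strict for every $z>0$, and (\ref{cx}) is strict whenever $\Phi$ is not affine and the right-hand side is finite. In particular, $\mathrm{Var}(\log|Z|)\geq\pi^2/4$, with equality if and only if $X$ and $Y$ are normal.
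\end{theorem}

\begin{remark}\label{remmain}
The integrals in (\ref{tail}) cannot be removed, even for identically distributed $X$ and $Y$ and $z>1$. Let $K$ be the difference of two i.i.d.\ Poisson random variables, let $K'$ be an independent copy, and set $\delta=\Prob(|K|=|K'|\neq0)>0$. Give $X$ and $Y$ the law of $K+\varepsilon G$, with $G$ independent of $K$. For each $z>1$ we have $\Prob(1/z\leq|Z|\leq z)\geq\delta/2$ when $\varepsilon$ is small. Hence $\Prob(|Z|>z)\leq1/2-\delta/4$, which is less than $\Prob(|C|>z)$ for $z$ near $1$. The example also shows that $Z$ need not have an independent Cauchy factor, as such a factor would bound the density of $\log|Z|$ by $1/\pi$.

Symmetry is needed, since the ratio of i.i.d.\ VG random variables with fixed non-zero skewness parameter tends to $1$ as $m\to\infty$. Random signs show that infinite divisibility is needed too.
\end{remark}

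\subsection{Maximum of the density}

A symmetric ID random variable $X$ has a bounded density exactly when $\ee^{-\psi}$ is integrable, and the density is then continuous and maximal at the origin (see Appendix \ref{appa}). In this case we set
\[
\cN(X)=\frac{1}{2\pi\|f_X\|_\infty^2}=2\pi\bigg(\int_\R\ee^{-\psi(u)}\dd u\bigg)^{-2},
\]
so that $\cN(\sigma G)=\sigma^2$.

\begin{theorem}\label{epi}
Let $X$ and $Y$ be independent ID random variables.

\vspace{2mm}

\noindent 1. Suppose that $X$ and $Y$ are symmetric and have bounded densities. Then
\[
\cN(X+Y)\geq\cN(X)+\cN(Y).
\]
2. Suppose that $X$ and $Y$, not necessarily symmetric, have square integrable densities. Then
\[
\bigg(\int_\R f_{X+Y}^2\bigg)^{-2}\geq\bigg(\int_\R f_X^2\bigg)^{-2}+\bigg(\int_\R f_Y^2\bigg)^{-2}.
\]
In each part, equality holds if and only if $X$ and $Y$ are normal.
\end{theorem}

The theorem follows from the next proposition. It says that, once it is finite, the maximum of the density of a symmetric L\'evy process decays at least as fast as that of Brownian motion.

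\begin{proposition}\label{mono}
Let $\psi$ be given by (\ref{lk}), with $\ee^{-\psi}$ integrable, and suppose that the corresponding distribution is not normal. Then $J(t)=\sqrt{t}\int_\R\ee^{-t\psi(u)}\dd u$ is strictly decreasing on $[1,\infty)$.
\end{proposition}

\begin{remark}
The use of H\"older's inequality to pass from Proposition \ref{mono} to Theorem \ref{epi} follows Ball \cite{ball}. Sumset bounds for level sets of characteristic functions go back to Hal\'asz \cite{halasz}, and the density at the origin is expressed through the volumes of these level sets in \cite{jkls}. The step that gives the exact constant here is the identity (\ref{hex}) below.
\end{remark}

\noindent\emph{Proof of Proposition \ref{mono}.} The function $J$ is continuous on $[1,\infty)$ and differentiable on $(1,\infty)$. Fix $t>1$. For $y>0$, let
\[
A_y=\{u\in\R:2t\psi(u)\leq y^2\},
\]
and let $\mu(y)$ be the Lebesgue measure of $A_y$. By the Riemann--Lebesgue lemma, $\psi(u)\to\infty$ as $|u|\to\infty$, so $A_y$ is a compact neighbourhood of the origin. The function $\mu$ is positive, non-decreasing and right-continuous. It satisfies $\mu(y)\leq J(1)\ee^{y^2/(2t)}$, which makes all the integrals below absolutely convergent.

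Since $\sqrt{\psi}$ is subadditive, $A_a+A_b\subseteq A_{a+b}$. The sumset contains $A_a+\min A_b$ and $\max A_a+A_b$, and these two sets meet in a single point. Therefore
\begin{equation}\label{super}
\mu(a+b)\geq\mu(a)+\mu(b),\quad a,b>0.
\end{equation}
Extend $\mu$ to an odd function on $\R$. Using $(x^2-1)\ee^{-x^2/2}=\int_x^\infty(y^3-3y)\ee^{-y^2/2}\dd y$ with $x=\sqrt{2t\psi(u)}$, and Fubini's theorem, we obtain
\begin{align}
-2\sqrt{t}\,J'(t)&=\int_\R(2t\psi(u)-1)\ee^{-t\psi(u)}\dd u\nonumber\\
&=\int_0^\infty\mu(y)(y^3-3y)\ee^{-y^2/2}\dd y=\sqrt{\frac{\pi}{2}}\,\E[\mu(G)(G^3-3G)].\label{deriv}
\end{align}

Let $G_1,G_2,G_3$ be jointly normal with zero means, unit variances and all correlations equal to $-1/2$, so that $G_1+G_2+G_3=0$. We can write $G_2=-G_1/2+H$ and $G_3=-G_1/2-H$, where $H\sim N(0,3/4)$ is independent of $G_1$. Thus $\E[G_2G_3\,|\,G_1]=(G_1^2-3)/4$, and exchangeability gives
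\begin{equation}\label{hex}
\E[\mu(G)(G^3-3G)]=\frac43\,\E\big[G_1G_2G_3\big(\mu(G_1)+\mu(G_2)+\mu(G_3)\big)\big].
\end{equation}
Up to a permutation and a common change of sign, $(G_1,G_2,G_3)$ almost surely has the form $(a,b,-a-b)$ with $a,b>0$. The quantity inside the last expectation then equals
\[
ab(a+b)\big(\mu(a+b)-\mu(a)-\mu(b)\big),
\]
which is non-negative by (\ref{super}). Hence $J'(t)\leq0$.

Suppose that $J'(t)=0$. Then (\ref{super}) is an equality for almost all $(a,b)$, and so for all $(a,b)$ by right-continuity. As $\mu$ is monotone, $\mu(y)=cy$ for some $c>0$. Let $\sigma^2\in(0,\infty]$ be the variance of the distribution. The exponent $\psi$ vanishes only at the origin, because its zeros form a group and $\psi(u)\to\infty$. The sets $A_y$ therefore shrink to the origin as $y\downarrow0$, and (\ref{quad}) gives $\mu(y)/y\to2/(\sigma\sqrt t)$. It follows that $\sigma<\infty$ and that, for every $y$, the set $A_y$ has the same measure as the interval $\{u:t\sigma^2u^2\leq y^2\}$. By (\ref{quad}), it also contains this interval.

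If $2\psi(u)<\sigma^2u^2$ for some $u$, choose $y$ with $2t\psi(u)<y^2<t\sigma^2u^2$. Then $A_y$ contains a neighbourhood of $u$ lying outside the interval, which is impossible. So $\psi(u)=\sigma^2u^2/2$ for all $u$, contrary to our assumption. We conclude that $J'(t)<0$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{epi}.} For part 1, let $\psi_1,\psi_2$ be the exponents of $X,Y$. Put $I_j=\int_\R\ee^{-\psi_j}$ and $\theta_j=I_j^{-2}/(I_1^{-2}+I_2^{-2})$. By H\"older's inequality, followed by Proposition \ref{mono} with $t=1/\theta_j$ (for a normal law $J$ is constant),
\[
\int_\R\ee^{-\psi_1-\psi_2}\leq\prod_{j=1}^2\bigg(\int_\R\ee^{-\psi_j/\theta_j}\bigg)^{\theta_j}
\leq\prod_{j=1}^2\big(\sqrt{\theta_j}\,I_j\big)^{\theta_j}=(I_1^{-2}+I_2^{-2})^{-1/2}.
\]
This is the required inequality. The second step is strict unless both laws are normal, and for normal laws equality is clear.

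For part 2, let $X',Y'$ be independent copies of $X,Y$. Then $X-X'$ is symmetric ID, and the maximum of its density is $\int f_X^2$. Apply part 1 to $X-X'$ and $Y-Y'$, and note that $X-X'$ is normal only if the L\'evy measure of $X$ vanishes. \hfill$\Box$

\subsection{Fractional moments and tail probabilities}\label{secmom}

For a random variable $X$, we write $\|X\|_p=(\E[|X|^p])^{1/p}$ for $p\neq0$, and $\|X\|_0=\exp(\E[\log|X|])$.

\begin{theorem}\label{mom}
Let $X$ and $Y$ be independent symmetric ID random variables, and let $-1<p<2$.

\vspace{2mm}

\noindent 1. Suppose that $\|X\|_p$ and $\|Y\|_p$ are positive and finite. Then
\[
\|X+Y\|_p^2\geq\|X\|_p^2+\|Y\|_p^2,
\]
with equality if and only if $X$ and $Y$ are normal.

\vspace{2mm}

\noindent 2. Suppose that $\|X\|_p$ is positive and finite, and that $p<q\leq2$. Then
\[
\frac{\|X\|_q}{\|X\|_p}\geq\frac{\|G\|_q}{\|G\|_p},
\]
with equality if and only if $X$ is normal.
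\end{theorem}

\begin{corollary}\label{cor}
Let $X$ and $Y$ be independent symmetric ID random variables with no atom at zero, and let $Z=X/Y$.

\vspace{2mm}

\noindent 1. For $0<k<1$, we have $\E[|Z|^k]\,\E[|Z|^{-k}]\geq\sec^2(k\pi/2)$.

\vspace{2mm}

\noindent 2. Suppose that $X$ and $Y$ have the same bounded density $f$, and that $\E[|X|]<\infty$. Then
\[
\lim_{z\to\infty}z\,\Prob(Z>z)=f(0)\,\E[|X|]\geq\frac1\pi.
\]
In each part, the lower bound is attained if and only if $X$ and $Y$ are normal.
\end{corollary}

\begin{remark}
Theorem \ref{mom} needs neither a density nor a finite variance, and for $p>0$ it covers compound Poisson laws. Our method does not compare two moments of order greater than $2$.
\end{remark}

We first set up some notation. Let $X$ be symmetric ID and not identically zero. Let $W$ be a standard exponential random variable, and take $W$ and $G$ independent of $X$. For $\varepsilon>0$, define
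\[
L_X(\varepsilon)=\E\big[\ee^{-X^2/(2\varepsilon)}\big]=\Prob\bigg(\frac{X^2}{2W}\leq\varepsilon\bigg),\qquad
v_X(\varepsilon)=\cN(X+\sqrt\varepsilon\,G)-\varepsilon.
\]
The function $L_X$ is smooth, has positive derivative, and increases from $\Prob(X=0)$ to $1$. The density of $X+\sqrt\varepsilon\,G$ at the origin is $L_X(\varepsilon)/\sqrt{2\pi\varepsilon}$, so that
\begin{equation}\label{Lv}
L_X(\varepsilon)=\bigg(\frac{\varepsilon}{\cN(X+\sqrt\varepsilon\,G)}\bigg)^{1/2}=\bigg(1+\frac{v_X(\varepsilon)}{\varepsilon}\bigg)^{-1/2}.
\end{equation}
We have $v_{\sigma G}\equiv\sigma^2$. Applying Theorem \ref{epi} to $X+\sqrt\varepsilon\,G$ and an independent normal random variable shows that
\begin{equation}\label{vinc}
v_X\text{ is strictly increasing if }X\text{ is not normal.}
\end{equation}

\noindent\emph{Proof of Theorem \ref{mom}.} Equality for normal laws is clear in both parts.

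1. Let $Q_X$ be the quantile function of $X^2/(2W)$. Thus $Q_X(\ell)=0$ for $0<\ell\leq\Prob(X=0)$, and $L_X(Q_X(\ell))=\ell$ for $\Prob(X=0)<\ell<1$. We claim that
\begin{equation}\label{quant}
Q_{X+Y}(\ell)\geq Q_X(\ell)+Q_Y(\ell),\quad0<\ell<1.
\end{equation}
Convolution does not increase the maximum of a density, so $L_{X+Y}\leq\min\{L_X,L_Y\}$. This proves (\ref{quant}) when a term on the right-hand side is zero.

Otherwise, put $\varepsilon_1=Q_X(\ell)$ and $\varepsilon_2=Q_Y(\ell)$. By (\ref{Lv}), $\cN(X+\sqrt{\varepsilon_1}\,G)=\varepsilon_1/\ell^2$ and $\cN(Y+\sqrt{\varepsilon_2}\,G)=\varepsilon_2/\ell^2$. Theorem \ref{epi} gives
\[
\cN\big(X+Y+\sqrt{\varepsilon_1+\varepsilon_2}\,G\big)\geq(\varepsilon_1+\varepsilon_2)/\ell^2,
\]
that is, $L_{X+Y}(\varepsilon_1+\varepsilon_2)\leq\ell$. This proves (\ref{quant}), with strict inequality for all $\ell$ near $1$ unless $X$ and $Y$ are both normal.

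Regard $Q_X$ as a random variable on $(0,1)$ with Lebesgue measure, and put $r=p/2<1$. By independence,
\begin{equation}\label{factor}
\|Q_X\|_r=\|X^2/(2W)\|_r=c_r\|X\|_p^2,\qquad c_r=\|(2W)^{-1}\|_r\in(0,\infty).
\end{equation}
By (\ref{quant}) and the reverse Minkowski inequality (\ref{mink}),
\[
\|Q_{X+Y}\|_r\geq\|Q_X+Q_Y\|_r\geq\|Q_X\|_r+\|Q_Y\|_r.
\]
The middle term is positive and finite, so the first inequality is strict unless $X$ and $Y$ are normal. Part 1 now follows from (\ref{factor}).

2. Suppose that $X$ is not normal. We may assume that $\|X\|_q<\infty$, and we first take $q<2$. Choose $\sigma>0$ with $\|\sigma G\|_p=\|X\|_p$, and let $D=L_{\sigma G}-L_X$. With $U=X^2/(2W)$ and $U_0=\sigma^2G^2/(2W)$, Fubini's theorem gives
\[
\int_0^\infty D(\varepsilon)\varepsilon^{r-1}\dd\varepsilon=\frac{\E[U^r]-\E[U_0^r]}{r},\quad r\in\{p/2,q/2\},
\]
where for $r=0$ the right-hand side means $\E[\log U]-\E[\log U_0]$. By (\ref{factor}), this vanishes for $r=p/2$. By (\ref{Lv}), $D$ has the sign of $v_X-\sigma^2$. It then follows from (\ref{vinc}) that there is $\varepsilon_0\in(0,\infty)$ with $D<0$ on $(0,\varepsilon_0)$ and $D>0$ on $(\varepsilon_0,\infty)$. The usual sign change argument now gives
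\[
\int_0^\infty D(\varepsilon)\varepsilon^{q/2-1}\dd\varepsilon
=\int_0^\infty D(\varepsilon)\varepsilon^{p/2-1}\big(\varepsilon^{(q-p)/2}-\varepsilon_0^{(q-p)/2}\big)\dd\varepsilon>0,
\]
whence $\|X\|_q>\|\sigma G\|_q$.

If $q=2$, what we have just proved shows that $\|X\|_s/\|G\|_s$ is strictly increasing for $s\in[p,2)$, and we let $s\uparrow2$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Corollary \ref{cor}.} In part 1 we may assume that the left-hand side is finite. It factorises as $\E[|X|^k]\E[|X|^{-k}]\cdot\E[|Y|^k]\E[|Y|^{-k}]$. Apply part 2 of Theorem \ref{mom} with $p=-k$, $q=k$, and use $\E[|G|^k]\E[|G|^{-k}]=\sec(k\pi/2)$.

In part 2, dominated convergence gives $z\Prob(Z>z)=(z/2)\Prob(|Y|<|X|/z)\to f(0)\E[|X|]$. As $p\downarrow-1$, we have $(1+p)\E[|X|^p]\to2f(0)$, and so $\|X\|_p/\|G\|_p\to1/(\sqrt{2\pi}f(0))$. By Theorem \ref{mom}, this limit is at most $\|X\|_1/\|G\|_1=\sqrt{\pi/2}\,\E[|X|]$, and is strictly smaller unless $X$ is normal. \hfill$\Box$

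\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{main}.} The scaling means that $\|X\|_0=\|Y\|_0$. If $X$ and $Y$ are normal, then $Z$ is standard Cauchy, so suppose that they are not both normal. Part 1 of Theorem \ref{mom} with $p=0$ gives, for $\lambda>0$,
\[
\E[\log|1+Z/\lambda|]=\log\frac{\|Y+X/\lambda\|_0}{\|Y\|_0}>\frac12\log(1+\lambda^{-2})=\E[\log|1+C/\lambda|].
\]
The last equality is the same calculation for a normal pair. As $Z$ and $C$ are symmetric, it follows that
\begin{equation}\label{pot}
\E[\log|1-Z^2/\lambda^2|]>\E[\log|1-C^2/\lambda^2|],\quad\lambda>0.
\end{equation}
Replace $\lambda$ by $z\lambda$ in (\ref{pot}), and integrate against the positive function $w$ in the identity (\ref{logplus}). The interchange of integral and expectation is justified by (\ref{negpart}). We obtain
\[
\E[(\log|Z|-\log z)_+]>\E[(\log|C|-\log z)_+],
\]
which is (\ref{tail}) with strict inequality.

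Finally, let $\Phi$ be convex, and let $\Phi''$ denote its second derivative as a measure. Any random variable $U$ with mean zero satisfies
\[
\E[\Phi(U)]=\Phi(0)+\int_\R\big(\E[(U-x)_+]-(-x)_+\big)\,\Phi''(\mathrm{d}x),
\]
with a non-negative integrand. Taking $U=\log|Z|$ and $U=\log|C|$ gives (\ref{cx}) and the assertion about strictness. The variance bound is the case $\Phi(x)=x^2$, since $\mathrm{Var}(\log|C|)=\pi^2/4$. \hfill$\Box$

\subsection{Student's statistic and batch means}

Fix $n\geq2$. For $x\in\R^n$ with sample mean $\bar x$, let
\[
T(x)=\frac{\sqrt{n(n-1)}\,\bar x}{\sqrt{\sum_i(x_i-\bar x)^2}},\qquad R(x)=\frac{\sum_ix_i}{\sqrt{\sum_ix_i^2}},
\]
each being set to zero when its denominator vanishes. Unless all the coordinates of $x$ are equal,
\begin{equation}\label{RT}
R=\frac{\sqrt n\,T}{\sqrt{n-1+T^2}}.
\end{equation}

\begin{theorem}\label{student}
Let $X_1,\ldots,X_n$ be independent copies of an ID random variable $X$ with $\Prob(X=0)=0$, and let $R$ and $T$ be evaluated at this sample.

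\vspace{2mm}

\noindent 1. We have $\E[R^2]\geq1$, with equality if and only if $X$ is symmetric.

\vspace{2mm}

\noindent 2. If $X$ is symmetric, then $\E[R^4]\leq3n/(n+2)$, with equality if and only if $X$ is normal.

\vspace{2mm}

\noindent Consequently, $T$ has the $t_{n-1}$ distribution if and only if $X$ is normal with mean zero.
\end{theorem}

\begin{theorem}\label{batch}
Let $(\xi_i)_{i\geq1}$ be strictly stationary and strongly mixing. Let $S_N=\xi_1+\cdots+\xi_N$, and suppose that $|S_N|\to\infty$ in probability. Fix $n\geq2$, and let $B_j=S_{jN}-S_{(j-1)N}$, $1\leq j\leq n$. Then $T(B_1,\ldots,B_n)$ converges in distribution to $t_{n-1}$ as $N\to\infty$ if and only if $S_N/a_N$ converges in distribution to $G$ for some constants $a_N>0$.
\end{theorem}

\begin{remark}
Part 1 of Theorem \ref{student} is known and does not need infinite divisibility \cite{jonsson}; we include its short proof. Theorem \ref{batch} assumes no moments and no mixing rate. For i.i.d.\ $\xi_i$ that are not identically zero, the divergence of $|S_N|$ is automatic, and the condition in the theorem says that $\xi_1$ has mean zero and lies in the domain of attraction of the normal law.
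\end{remark}

\noindent\emph{Proof of Theorem \ref{student}.} Let $V=\sum_iX_i^2$ and $M(s)=\E[\ee^{-sX^2}]$. Since $V^{-1}=\int_0^\infty\ee^{-sV}\dd s$ and $|X_1X_2|\leq V$, Fubini's theorem gives
\[
\E[R^2]-1=n(n-1)\E\bigg[\frac{X_1X_2}{V}\bigg]=n(n-1)\int_0^\infty\big(\E[X\ee^{-sX^2}]\big)^2M(s)^{n-2}\dd s.
\]
This is zero exactly when $\E[X\ee^{-sX^2}]=0$ for all $s>0$. By uniqueness of Laplace transforms, that is equivalent to symmetry.

Now let $X$ be symmetric. Terms containing an odd power of some $X_i$ have mean zero, so that $\E[R^4]=1+2n(n-1)\E[X_1^2X_2^2/V^2]$. Write $L=L_X$ and $v=v_X$. Using $V^{-2}=\int_0^\infty s\ee^{-sV}\dd s$ and substituting $s=1/(2\varepsilon)$, we get
\[
\E\bigg[\frac{X_1^2X_2^2}{V^2}\bigg]=\int_0^\infty sM'(s)^2M(s)^{n-2}\dd s=\int_0^\infty\varepsilon L'(\varepsilon)^2L(\varepsilon)^{n-2}\dd\varepsilon.
\]
Differentiating (\ref{Lv}) gives $2\varepsilon L'=L(1-L^2)-L^3v'$. As $\int_0^1\ell^{n-1}(1-\ell^2)\dd\ell=2/(n(n+2))$, we arrive at
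\[
\E[R^4]=\frac{3n}{n+2}-n(n-1)\int_0^\infty L(\varepsilon)^{n+1}L'(\varepsilon)v'(\varepsilon)\dd\varepsilon.
\]
The integral is zero if $X$ is normal, and is positive otherwise by (\ref{vinc}). This proves part 2.

If $T\sim t_{n-1}$, then $\Prob(T=0)=0$, so (\ref{RT}) holds almost surely and $R$ has the same law as for a centred normal sample. Equality then holds in parts 1 and 2, and $X$ is centred normal. The converse is classical. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{batch}.} Choose $c_N\to\infty$ with $\Prob(|S_N|\leq c_N)\to0$. Then choose integers $g_N\to\infty$ so slowly that $g_N=o(N)$ and $S_{g_N}/c_N\to0$ in probability. Let $B_j'$ be $B_j$ with its last $g_N$ terms deleted. Then $B_j'/B_j\to1$ in probability, and the $B_j'$ are identically distributed. By (\ref{vr}),
\begin{equation}\label{indep}
\Prob(B_1'\in F_1,\ldots,B_n'\in F_n)-\prod_{j=1}^n\Prob(B_1'\in F_j)\to0,
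\end{equation}
uniformly over Borel sets $F_1,\ldots,F_n$. If $S_N/a_N\to G$ in distribution, then $(B_1,\ldots,B_n)/a_N$ converges to a standard normal vector, and so $T\to t_{n-1}$.

Conversely, suppose that $T\to t_{n-1}$. Then $\Prob(T=0)\to0$. By (\ref{RT}), $R(B_1,\ldots,B_n)$ converges to the law of $R$ for a centred normal sample, which has no atoms. Let $a_N$ be a median of $|B_1'|$, so that $a_N\geq c_N/2$ for large $N$.

We first show that $B_1'/a_N$ is bounded, and bounded away from zero, in probability. If not, then along a subsequence there are $\delta>0$, $b_N>0$ and $K_N\to\infty$ such that
\[
\Prob(|B_1'|\leq b_N)\geq\delta\quad\text{and}\quad\Prob(|B_1'|\geq K_Nb_N)\geq\delta.
\]
(Take $b_N=a_N$ or $b_N=a_N/K_N$.) By (\ref{indep}), with probability at least $\delta^n-o(1)$ we have $|B_1'|\geq K_Nb_N$ and $|B_j'|\leq b_N$ for all $j\geq2$. The limit law of $|R|$ would then have an atom at $1$, a contradiction.

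Every subsequence therefore has a further subsequence along which $B_1'/a_N$, and with it $S_N/a_N$, converges in distribution to some $X$. Moreover, $\Prob(X=0)=0$ and $1$ is a median of $|X|$.

To see that $X$ is ID, fix $k\geq2$. Split $S_N$ into $k$ blocks of length $\lfloor N/k\rfloor-g_N$, each followed by a gap of length $g_N$, and fewer than $k$ remaining terms. After division by $a_N$, the gaps and the remaining terms tend to zero in probability. Let $U_N$ be the first block divided by $a_N$. Applying (\ref{vr}) to characteristic functions shows that the sum of $k$ independent copies of $U_N$ converges in distribution to $X$. This sum exceeds $kx$ with probability at least $\Prob(U_N>x)^k$, and similarly for the lower tail, so $(U_N)$ is tight along our subsequence. Any limit point is a $k$th convolution root of the law of $X$.

By (\ref{indep}), $(B_1,\ldots,B_n)/a_N$ converges to a vector of independent copies of $X$. As $R$ is continuous away from the origin, its value at this vector has the same law as for a centred normal sample. Parts 1 and 2 of Theorem \ref{student} show that $X$ is centred normal. Its variance is fixed by the median of $|X|$, so all subsequential limits agree. Multiplying $a_N$ by a constant completes the proof. \hfill$\Box$

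\appendix

\section{Auxiliary formulas}\label{appa}

We collect here the standard facts used above, together with an integral identity.

\vspace{2mm}

\noindent\emph{Exponents.} Let $\psi$ be given by (\ref{lk}). Since $1-\cos x=2\sin^2(x/2)$ and $|\sin(a+b)|\leq|\sin a|+|\sin b|$, Minkowski's inequality shows that $\sqrt\psi$ is subadditive. The variance of the distribution is $\sigma^2=\tau^2+\int x^2\,\nu(\mathrm{d}x)\in[0,\infty]$. The bound $1-\cos x\leq x^2/2$ and Fatou's lemma give
\begin{equation}\label{quad}
\psi(u)\leq\frac{\sigma^2u^2}{2},\qquad\lim_{u\to0}\frac{2\psi(u)}{u^2}=\sigma^2.
\end{equation}
A non-negative characteristic function is integrable if and only if the distribution has a bounded density \cite[Section XV.3]{feller}. Fourier inversion then shows that the density is continuous and largest at zero.

\vspace{2mm}

\noindent\emph{Reverse Minkowski inequality.} For non-negative random variables $U_1,U_2$ and $r<1$, including $r=0$,
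\begin{equation}\label{mink}
\|U_1+U_2\|_r\geq\|U_1\|_r+\|U_2\|_r,
\end{equation}
whenever these quantities are defined; see \cite[Chapter VI]{hlp}.

\vspace{2mm}

\noindent\emph{Strong mixing.} Let $\alpha(g)$ be the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $j\geq1$, $A\in\sigma(\xi_i:i\leq j)$ and $B\in\sigma(\xi_i:i\geq j+g)$. The sequence is strongly mixing if $\alpha(g)\to0$. If $U_1,\ldots,U_k$ are complex-valued functions of successive blocks of the sequence at distance at least $g$ from each other, and $|U_j|\leq1$, then \cite{vr}
\begin{equation}\label{vr}
\bigg|\E\bigg[\prod_{j=1}^kU_j\bigg]-\prod_{j=1}^k\E[U_j]\bigg|\leq16(k-1)\alpha(g).
\end{equation}

\noindent\emph{A logarithmic identity.} For $x>0$,
\begin{equation}\label{logplus}
(\log x)_+=\frac12\int_0^\infty\log\bigg|1-\frac{x^2}{\lambda^2}\bigg|\,w(\lambda)\dd\lambda,\qquad
w(\lambda)=\frac{2}{\pi^2\lambda}\log\bigg|\frac{1+\lambda}{1-\lambda}\bigg|.
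\end{equation}
To verify this, denote the right-hand side by $h(x)$. Then $x^{-1/2}h(x)$ is the multiplicative convolution of $\frac12x^{-1/2}\log|1-x^2|$ and $x^{1/2}w(x)$. Both functions lie in $L^1\cap L^2$ with respect to $\mathrm{d}x/x$, so $h$ is continuous. For $0<\mathrm{Re}\,s<1$, the standard Mellin transforms
\[
\int_0^\infty x^{-s-1}\log|1-x^2|\dd x=\frac{\pi}{s}\cot\frac{\pi s}{2},\qquad
\int_0^\infty\lambda^{-s}w(\lambda)\dd\lambda=\frac{2}{\pi s}\tan\frac{\pi s}{2}
\]
hold (see \cite[Section 6.4]{erdelyi}). On the line $\mathrm{Re}\,s=1/2$ we therefore have
\[
\int_0^\infty x^{-s-1}h(x)\dd x=\frac1{s^2}=\int_0^\infty x^{-s-1}(\log x)_+\dd x,
\]
and (\ref{logplus}) follows by uniqueness. Lastly, $xw(x)$ and the negative part of $\log|1-x^2|$ both lie in $L^2(\mathrm{d}x/x)$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{negpart}
\sup_{x>0}\int_0^\infty\big(\log|1-x^2/\lambda^2|\big)_-\,w(\lambda)\dd\lambda<\infty.
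\end{equation}

\end{document}
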